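\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\vd}{\mathrm d}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\title[Sequential testing with an arbitrary prior]{Sequential testing of a Brownian drift with an arbitrary prior: an explicit solution up to constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62L10, 60G40; Secondary 62C10}
\keywords{Bayesian analysis; sequential hypothesis testing; optimal stopping; entropy}

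\begin{document}

\begin{abstract}
We consider the Bayesian problem of testing the sign of the drift of a Brownian motion when observation has a constant cost per unit of time. The loss from a wrong decision is a non-decreasing doubling function of the modulus of the drift, for example the $0$-$1$ loss or Chernoff's loss, and the prior is any distribution with finite expected loss. We give an explicit formula for the critical cost below which it pays to observe. The formula is correct up to a factor that depends only on the doubling constant. Applied to the posterior, it determines the optimal continuation region at all times, up to such a factor in the cost. It contains the entropy of a weighted distribution of the prior mass over dyadic scales, and this term is needed already for triangular priors. The minimal Bayes risk is determined to the same accuracy.
\end{abstract}

\maketitle

\section{Introduction}

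A statistician observes $X_t=Bt+W_t$, where $W$ is a standard Brownian motion and the drift $B$ is independent of $W$ and has distribution $\mu$. She pays $c>0$ per unit of time until she chooses between $H_0:B<0$ and $H_1:B\ge0$, and a wrong choice costs $\ell(|B|)$. The two classical cases are the $0$-$1$ loss $\ell\equiv1$ and Chernoff's loss $\ell(b)=b$.

For a two-point prior the problem has a closed-form solution, see \cite[Section 21]{PS}. For a normal prior, the optimal boundaries were expanded for small and large times in \cite{Ba}, \cite{BC} and \cite{Ch}, and Chernoff's boundary was characterised by an integral equation in \cite{ZM}. Another line of work fixes the prior and lets $c\to0$. Separated hypotheses are treated in this way in \cite{Sc} and \cite{Lo}, and priors that are regular near the origin in \cite{La}.

Ekstr\"om and Vaicenavicius \cite{EV} asked whether the problem can be solved for a general prior. For the $0$-$1$ loss they proved that the optimal boundaries are monotone in terms of the posterior probability, derived integral equations for them, and found their limits at infinity. They noted that the size of the continuation region at a given time seems hard to determine, and they posed the treatment of other losses under general priors as an open problem. Monotonicity has since been extended to exponential families in \cite{EW} and \cite{BW}. Regularity of the boundaries and uniqueness for the integral equation are proved in \cite{CE} for a class of posterior processes with separable volatility. These results describe the structure of the continuation region, but they do not say which features of the prior make further observation worthwhile.

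In this article we answer that question up to constant factors. We assume that $\ell$ is non-decreasing with $\ell(2b)\le\Lambda\ell(b)$, and that $\nu(\vd b):=\ell(|b|)\mu(\vd b)$ is a finite measure. Nothing else is assumed about $\mu$. Let $c^*(\mu)$ be the critical cost below which some test is better than an immediate decision. The optimal rule continues exactly as long as the critical cost of the posterior exceeds $c$, so to know $c^*$ is to know the optimal rule. Suppose that the best immediate decision is $H_0$. Our main result, Theorem~\ref{main}, states that
\begin{equation}\label{intro}
c^*(\mu)\asymp\sup_{n\in\Z}\
\frac{\nu([2^{-n},\infty))+\big(\int\sgn(b)\,\Phi(2^nb)\,\nu(\vd b)\big)^+}
{\int\min(4^n,b^{-2})\,\mu(\vd b)+\sum_{k\le n}w_k\log(e\bar w_n/w_k)},
\end{equation}
where $\Phi$ is the standard normal distribution function, $w_k=4^k\mu((-2^{1-k},-2^{-k}])$ and $\bar w_n=\sum_{k\le n}w_k$. The constants implicit in $\asymp$ depend only on $\Lambda$. In particular, they are absolute for the $0$-$1$ loss and for Chernoff's loss. Theorem~\ref{risk} gives the minimal Bayes risk to the same accuracy.

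The numerator in \eqref{intro} measures what can be gained by observing on the time scale $4^n$. The denominator measures the time that this takes if clearly negative drifts are discarded along the way. Each scale of negative drifts needs its own stopping line, and the lines must share a fixed probability of discarding a positive drift by mistake. The best way of sharing it produces the entropy in the denominator.

The main task is to show that no test does substantially better. We decompose an arbitrary stopping time according to the first of a sequence of nested parabolic boxes in which it stops. This compares both the gain and the duration of the test with mixtures of the quantities in \eqref{intro}, with the same mixing weights. Several ingredients are borrowed. The extra logarithm paid for an unknown scale goes back to Farrell \cite{Fa}, and boundaries assembled from countably many lines to Darling and Robbins \cite{DR}; see \cite{Or} for recent results on tests of power one. The entropy in \eqref{intro} is an analogue of the gap entropy that Chen and Li \cite{CL} introduced for best-arm identification, see also \cite{CLQ}. The critical cost is an index in the sense of Gittins \cite{Gi}. To our knowledge, two-sided bounds on the Bayes continuation region of this problem that are uniform over all priors have not been obtained before.

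We do not find the exact boundaries, and we make no attempt to optimise the constants. The doubling condition excludes losses that vanish near the origin, although the prior may have a gap there.

Section~\ref{S2} introduces the problem and the quantities in \eqref{intro}. Section~\ref{S3} bounds the performance of an arbitrary test, and Section~\ref{S4} constructs matching tests and determines the continuation region. The minimal Bayes risk is studied in Section~\ref{S5}. In Section~\ref{S6} we evaluate \eqref{intro} for normal and triangular priors.

\section{Problem formulation and the critical cost}\label{S2}

Let $\P_b$ be the measure under which $X_t=bt+W_t$, and let $\{\F_t\}$ be the right-continuous filtration generated by $X$. A test $\delta=(\tau,d)$ consists of a stopping time $\tau$ and an $\F_\tau$-measurable decision $d\in\{0,1\}$. We write
\[
\psi(b):=\P_b(\tau<\infty,\ d=1),\qquad T(b):=\E_b[\tau],\qquad S(\delta):=\int T(b)\,\mu(\vd b).
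\]
The following condition is in force throughout.

\medskip\noindent\textbf{Assumption.} The function $\ell:[0,\infty)\to[0,\infty)$ is non-decreasing, positive on $(0,\infty)$, and satisfies $\ell(2b)\le\Lambda\ell(b)$ for all $b$. The measure $\nu(\vd b)=\ell(|b|)\mu(\vd b)$ is finite.

\medskip
The letter $C\ge1$ denotes constants that depend only on $\Lambda$ and may change from line to line. We write $f\asymp g$ if $g/C\le f\le Cg$.

Put $\R_+=[0,\infty)$ and $\R_-=(-\infty,0)$, and let $\sgn=\pm1$ on $\R_\pm$. The Bayes risk of a test and its minimal value are
\[
R(\delta):=\int_{\R_+}(1-\psi)\ud\nu+\int_{\R_-}\psi\ud\nu+cS(\delta),\qquad V(c):=\inf_\delta R(\delta).
\]
By truncation, it suffices to take the infimum over bounded stopping times. By Blumenthal's law, either $\tau=0$ a.s.\ or $\tau>0$ a.s., simultaneously for all $b$.

All our arguments remain valid if the point $0$ is moved from $\R_+$ to $\R_-$. By reflection we may therefore assume, until the end of Section~\ref{S4}, that
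\begin{equation}\label{side}
\nu(\R_+)\le\nu(\R_-).
\end{equation}
The best immediate decision is then $H_0$, with risk $\nu(\R_+)$. The \emph{gain} of a test is the amount by which it reduces the expected loss,
\[
G(\delta):=\int\sgn(b)\psi(b)\,\nu(\vd b).
\]
The value of sampling and the critical cost are
\[
U(c):=\nu(\R_+)-V(c)=\sup_\delta\{G(\delta)-cS(\delta)\},\qquad c^*(\mu):=\sup\{c>0:U(c)>0\},
\]
with $\sup\emptyset=0$. Thus $U(c)>0$ if and only if $c<c^*(\mu)$.

For integers $k$ and $n$, define the \emph{shells} $A_k^\pm$ and the \emph{core} $A_n^0$ by
\[
A_k^+:=[2^{-k},2^{1-k}),\qquad A_k^-:=-A_k^+,\qquad A_n^0:=(-2^{-n},2^{-n}).
\]
With $w_k:=4^k\mu(A_k^-)$ and $\bar w_n:=\sum_{k\le n}w_k$, let
\begin{align*}
h_n&:=\sum_{k\le n}w_k\log\frac{e\bar w_n}{w_k}, & S_n&:=\int\min(4^n,b^{-2})\,\mu(\vd b)+h_n,\\
u_n&:=\nu([2^{-n},\infty)), & \Delta_n&:=\Big(\int\sgn(b)\Phi(2^nb)\,\nu(\vd b)\Big)^+,
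\end{align*}
where terms with $w_k=0$ are omitted. Finally, put $G_n:=u_n+\Delta_n$ and
\[
I(\mu):=\sup_{n}\frac{G_n}{S_n},\qquad \hat U(c):=\sup_n\,(G_n-cS_n)^+.
\]
If \eqref{side} fails, $c^*(\mu)$ and $I(\mu)$ are defined through the reflected problem.

\begin{lemma}\label{gibbs}
We have
\begin{equation}\label{var}
h_n=\min\Big\{\sum_{k\le n}w_k\log\frac e{p_k}\ :\ p_k\ge0,\ \sum_{k\le n}p_k\le1\Big\}.
\end{equation}
Moreover, $0<S_n\le S_{n+1}\le12S_n<\infty$.
\end{lemma}

\begin{proof}
Formula \eqref{var} is Gibbs' inequality. It shows that $h_n$ is non-decreasing, and the choice $p_k=2^{k-n-1}$ shows that $h_n$ is finite. Halving the optimal $p_k$ and taking $p_{n+1}=1/2$ gives $h_{n+1}\le2h_n+2w_{n+1}$. It remains to note that $w_{n+1}\le4\int\min(4^n,b^{-2})\,\mu(\vd b)$.
\end{proof}

We shall use two standard facts. For $\beta,y>0$,
\begin{equation}\label{line}
\P(W_s\ge y+\beta s\text{ for some }s\ge0)=e^{-2\beta y}.
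\end{equation}
By time inversion, $\lambda_\beta:=\sup\{s:W_s\ge\beta s\}$ has the law of $W_1^2/\beta^2$, so
\begin{equation}\label{last}
\E[\lambda_\beta]=\beta^{-2},\qquad \P(\lambda_\beta\ge s)\le e^{-\beta^2s/2}.
\end{equation}

\section{Analysis of an arbitrary test}\label{S3}

In this section $\delta=(\tau,d)$ is a test with $\tau$ bounded and positive. For $k\in\Z$, let
\[
\vartheta_k:=\inf\{s:|X_s|\ge2^k\}\wedge4^k
\]
be the exit time from a parabolic box. On $\F_{\vartheta_k}$ we have
\begin{equation}\label{LR}
e^{-z-z^2/2}\le\frac{\vd\P_b}{\vd\P_0}\le e^{z},\qquad z=2^k|b|.
\end{equation}
Define
\[
q_k:=\P_0(\vartheta_{k-1}<\tau\le\vartheta_k),\qquad Q_k:=\P_0(\tau>\vartheta_k)=\sum_{j>k}q_j.
\]
The $q_k$ sum to one. We show that they bound the gain of the test from above and its duration from below.

\subsection{The gain}

\begin{proposition}\label{gain}
$G(\delta)\le2\sum_kq_kG_{k+2}$.
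\end{proposition}

\begin{proof}
Write $\psi=\sum_k\psi_k$, where $\psi_k(b):=\P_b(d=1,\ \vartheta_{k-1}<\tau\le\vartheta_k)$, and note that $\psi_k(0)\le q_k$. We use the inequalities
\[
2\Phi(-4z)\le e^{-z-z^2/2}\quad(z\ge0),\qquad e^z\le2\Phi(4z)\quad(0\le z\le1/4).
\]
The first holds because the hazard rate of the normal distribution at $y\ge0$ is at least $\max(3/4,y)\ge3/8+y/2$. The second compares a convex function with a concave one and holds at both endpoints. Together with \eqref{LR} they give
\begin{equation}\label{small}
\sgn(b)\psi_k(b)\le2\psi_k(0)\sgn(b)\Phi(2^{k+2}b)\qquad\text{for }b<2^{-k-2}.
\end{equation}

Now let $b\in A_i^+$. Then $b\ge2^{-k-2}$ exactly when $k\ge i-2$. By \eqref{LR},
\begin{equation}\label{large}
\sum_{k\ge i-2}\psi_k(b)\le\P_b(\tau>\vartheta_{i-3})\le2Q_{i-3}=2\sum_{k\ge i-2}q_k.
\end{equation}
The right-hand side of \eqref{small} is non-negative for $b\ge2^{-k-2}$. Hence, integrating \eqref{small} and \eqref{large} with respect to $\nu$, we obtain
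\[
G(\delta)\le2\sum_k\psi_k(0)\Delta_{k+2}+2\sum_kq_ku_{k+2}\le 2\sum_kq_kG_{k+2}.\qedhere
\]
\end{proof}

\subsection{The duration}

\begin{lemma}\label{time}
For every $b$,
\begin{equation}\label{T1}
T(b)\ge C^{-1}\sum_{k:\,2^{-k}\ge|b|}4^kQ_k,
\end{equation}
and consequently $T(b)\ge C^{-1}\sum_jq_j\min(4^{j-1},b^{-2})$.
\end{lemma}

\begin{proof}
Let $D_k:=\tau\wedge\vartheta_k-\tau\wedge\vartheta_{k-1}$ and $Y_k:=X_{\tau\wedge\vartheta_k}-X_{\tau\wedge\vartheta_{k-1}}$. On $\{\tau>\vartheta_k\}$ we have either $|Y_k|\ge2^{k-1}$ or $D_k\ge4^{k-1}$. Wald's identity therefore gives
\[
2\E_0[D_k]=\E_0[D_k+Y_k^2]\ge4^{k-1}Q_k.
\]
If $|b|\le2^{-k}$, then $\E_b[D_k]\ge e^{-3/2}\E_0[D_k]$ by \eqref{LR}. Summing over $k$ proves \eqref{T1}. For the last claim, insert $Q_k=\sum_{j>k}q_j$ and keep, for each $j$, only the largest admissible $k$.
\end{proof}

This accounts for the first part of $S_n$. The entropy arises because a test that rarely stops on some scale under $\P_0$ must be slow for the negative drifts on that scale.

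\begin{proposition}\label{entropy}
$\sum_jq_jh_{j-1}\le CS(\delta)$.
\end{proposition}

\begin{proof}
For each $k$ with $Q_k>0$, let $m_k$ be the largest integer $m\ge0$ such that
\begin{equation}\label{mk}
Q_k-Q_{k+m}\le Q_k\exp(-2^{m+1}-5).
\end{equation}
It exists because \eqref{mk} holds for $m=0$ and $Q_{k+m}\to0$ as $m\to\infty$.

\smallskip\noindent\underline{Step 1}: $\sum_kw_kQ_k2^{m_k}\le CS(\delta)$.

Let $b\in A_k^-$ and $m=m_k$. By \eqref{LR} and \eqref{mk},
\[
\P_b(\tau>\vartheta_k)\ge e^{-4}Q_k,\qquad \P_b(\vartheta_k<\tau\le\vartheta_{k+m})\le e^{-5}Q_k.
\]
Thus $\P_b(\tau>\vartheta_{k+m})\ge(e^{-4}-e^{-5})Q_k$.

Put $\sigma:=\tau\wedge\vartheta_{k+m}$ and recall that $|b|<2^{1-k}$. On $\{\tau>\vartheta_{k+m}\}$ we have either $\sigma\ge2^m4^{k-1}$ or $|W_\sigma|\ge2^{k+m-1}$. By Markov's inequality and Wald's identity,
\[
\P_b(\tau>\vartheta_{k+m})\le\frac{8\,T(b)}{2^m4^k}.
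\]
Hence $T(b)\ge C^{-1}4^kQ_k2^{m_k}$ on $A_k^-$, and the claim follows by integration.

\smallskip\noindent\underline{Step 2}: if $q_j>0$, then
\begin{equation}\label{kraft}
\sum_{k<j}\exp(-2^{m_k+3})\,\frac{Q_{j-1}}{Q_k}\le C.
\end{equation}

Fix $m\ge0$. We first check that
\begin{equation}\label{tele}
\sum_{k<j}\Big(1-\frac{Q_{k+m+1}}{Q_k}\Big)\frac{Q_{j-1}}{Q_k}\le2(m+1).
\end{equation}
The terms with $k+m+1\le j-1$ are at most $Q_{j-1}(1/Q_{k+m+1}-1/Q_k)$, and these telescope to at most $m+1$. There are $m+1$ other terms, each at most one.

If $m_k=m$, then \eqref{mk} fails for $m+1$, and so
\[
\exp(-2^{m+3})\le e^5\exp(-2^{m+2})\Big(1-\frac{Q_{k+m+1}}{Q_k}\Big).
\]
Grouping the terms of \eqref{kraft} by the value of $m_k$ and using \eqref{tele}, we bound their sum by $2e^5\sum_m(m+1)\exp(-2^{m+2})$.

\smallskip\noindent\underline{Step 3}: conclusion.

The terms of \eqref{kraft}, divided by $C$, are admissible in \eqref{var}. Therefore
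\[
h_{j-1}\le\sum_{k<j}w_k\Big(C2^{m_k}+\log\frac{Q_k}{Q_{j-1}}\Big).
\]
Multiply by $q_j$ and sum over $j$. Since $q_j=Q_{j-1}-Q_j$, we have
\[
\sum_{j>k}q_j\log\frac{Q_k}{Q_{j-1}}\le\int_0^{Q_k}\log\frac{Q_k}x\ud x=Q_k.
\]
Hence $\sum_jq_jh_{j-1}\le C\sum_kw_kQ_k2^{m_k}$, and Step 1 completes the proof.
\end{proof}

Lemma~\ref{time}, Proposition~\ref{entropy} and Lemma~\ref{gibbs} together give the following.

\begin{corollary}\label{duration}
$\sum_kq_kS_{k+2}\le CS(\delta)$.
\end{corollary}

\section{The continuation region}\label{S4}

\subsection{Construction of tests}

Write $\ell_n:=\ell(2^{-n})$ and
\[
S_n':=S_n+4^nu_n/\ell_n.
\]
Since $\ell_{n+1}\ge\ell_n/\Lambda$ and $u_{n+1}\le u_n+\ell_n\mu(A_n^0)$, Lemma~\ref{gibbs} gives $S'_{n+1}\le CS'_n$.

For each $k\le n$ with $w_k>0$, consider the line
\[
x=-2^{-k-1}s-2^k\log(4\bar w_n/w_k),\qquad s\ge0.
\]
Let $\zeta_n$ be the infimum of the hitting times of these lines by $X$, with $\zeta_n=\infty$ if there are no lines.

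\begin{lemma}\label{discard}
We have $\P_b(\zeta_n<\infty)\le1/4$ for $b\ge0$, and
\[
\int\E_b[\zeta_n\wedge4^n]\,\mu(\vd b)\le3S_n'.
\]
\end{lemma}

\begin{proof}
For $b\ge0$, the $k$th line is hit with probability at most $w_k/(4\bar w_n)$, by \eqref{line}. For $b\in A_k^-$, its expected hitting time is at most $2\cdot4^k\log(4\bar w_n/w_k)$. The negative shells thus contribute at most $3h_n$ to the integral. The remaining drifts contribute at most $4^n\mu(A_n^0)+4^nu_n/\ell_n$.
\end{proof}

\begin{proposition}\label{tests}
For every $n$ with $G_n>0$ there are a test $\delta$ and a number $\kappa\ge1$ such that
\[
G(\delta)\ge\kappa G_n/C,\qquad S(\delta)\le C\kappa S_n.
\]
\end{proposition}

\begin{proof}
\underline{Case 1}: $\Delta_n>2u_n$.

Since $\Delta_n\le\nu([0,2^{-n}))+u_n$, we have $u_n\le\ell_n\mu(A_n^0)$, and so $S_n'\le2S_n$. Let $t=4^n$. Stop at $\zeta_n\wedge t$, and accept $H_1$ exactly when $\zeta_n\ge t$ and $X_t>0$. Lemma~\ref{discard} gives $S(\delta)\le6S_n$.

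Given $X_t=x$, the path up to time $t$ is a Brownian bridge, whatever the drift. Hence $f(x):=\P_b(\zeta_n\ge t\mid X_t=x)$ does not depend on $b$, and it is non-decreasing in $x$. In particular,
\[
f(0)\ge\P_0(\zeta_n\ge t\mid X_t\le0)\ge1/2.
\]
The function $D(x):=\int\sgn(b)e^{bx-b^2t/2}\,\nu(\vd b)$ is also non-decreasing. If $\varphi_t$ is the $N(0,t)$ density, then
\[
G(\delta)=\int_0^\infty fD\varphi_t\ud x,\qquad \Delta_n=\int_0^\infty D\varphi_t\ud x>0.
\]
Let $x_0:=\inf\{x\ge0:D(x)>0\}$. Then $(f-f(x_0))D\ge0$ on $[0,\infty)$, so
\[
G(\delta)\ge f(x_0)\Delta_n\ge\Delta_n/2\ge G_n/3.
\]
The claim holds with $\kappa=1$.

\smallskip\noindent\underline{Case 2}: $\Delta_n\le2u_n$, so that $G_n\le3u_n$.

We first pass to a convenient scale. Let $m\le n$ be the smallest integer with $u_m\ge u_n/2$. The interval $J:=[2^{-n},2^{1-m})$ then satisfies $u_n/2\le\nu(J)\le\Lambda\ell_m\mu(J)$. Consequently,
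\[
4^mu_m/\ell_m\le2\Lambda4^m\mu(J)\le8\Lambda S_n,
\]
and so $S'_m\le CS_n$. Choose $K=K(\Lambda)\ge2$ such that $S'_{k+2}\le KS'_k$ for all $k$, and replace $m$ by $m+2$ as long as $u_{m+2}>Ku_m$. Since $\nu$ is finite, this ends after a finite number $i$ of steps. With $\kappa:=K^i$ we arrive at an integer $m$ such that
\begin{equation}\label{good}
u_m\ge\kappa u_n/2,\qquad S'_m\le C\kappa S_n,\qquad u_{m+2}\le Ku_m.
\end{equation}

Put $t=4^m$, $y:=\ell_mS'_m/(tu_m)\ge1$ and $L:=C_1(1+\log y)$, where $C_1\ge4$ is chosen below. The test is as follows.
\begin{itemize}
\item If $\zeta_m<t$, accept $H_0$ at time $\zeta_m$.
\item Otherwise, accept $H_0$ at the first $s\in[t,Lt]$ with $X_s\le s/(2\sqrt t)-\sqrt t$.
\item If there is no such $s$, accept $H_1$ at time $Lt$.
\end{itemize}

For $b\ge2^{-m}$, Lemma~\ref{discard} and \eqref{line} give $\psi(b)\ge1-1/4-e^{-1}>1/3$. For $b\le0$, since $L\ge4$,
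\[
\psi(b)\le\Phi\big(-\sqrt L/4-|b|\sqrt{Lt}\,\big)\le e^{-L/32}e^{-b^2t/2}.
\]
By doubling, $\ell(|b|)e^{-b^2t/2}\le C\ell_m\min(1,b^{-2}/t)$. It follows that
\[
\int_{\R_-}\psi\ud\nu\le Ce^{-L/32}\ell_mS_m/t\le Ce^{-L/32}yu_m\le u_m/6
\]
if $C_1=C_1(\Lambda)$ is large enough. Hence $G(\delta)\ge u_m/6$.

The time spent before $t$ contributes at most $3S'_m$ to $S(\delta)$. Consider the time spent after $t$. By \eqref{good}, the drifts $b>2^{-m-2}$ have $\mu$-mass at most $u_{m+2}/\ell_{m+2}\le Cu_m/\ell_m$. They therefore contribute at most
\[
CLt\,u_m/\ell_m=CS'_m\,L/y\le CS'_m.
\]
For $b\le2^{-m-2}$, put $\beta:=1/(4\sqrt t)+\max(-b,0)$. Then
\[
\E_b[(\tau-t)^+]\le\int_t^\infty\P(W_s>\beta s-\sqrt t)\ud s\le\int_t^\infty e^{\beta\sqrt t-\beta^2s/2}\ud s\le\frac{2\sqrt e}{\beta^2}.
\]
This is at most $C\min(t,b^{-2})$, so these drifts contribute at most $CS_m$. Thus $S(\delta)\le CS'_m$, and \eqref{good} completes the proof.
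\end{proof}

\subsection{The critical cost and the optimal rule}

\begin{theorem}\label{main}
There is a constant $C$, depending only on $\Lambda$, such that for every prior with finite $\nu$ satisfying \eqref{side} and every $c>0$,
\begin{equation}\label{value}
C^{-1}\hat U(Cc)\le U(c)\le C\hat U(c/C).
\end{equation}
Consequently, for every prior with finite $\nu$,
\begin{equation}\label{index}
I(\mu)/C\le c^*(\mu)\le C\,I(\mu).
\end{equation}
\end{theorem}

\begin{proof}
A test with $\tau=0$ has $G(\delta)\le0$ by \eqref{side}. If $\tau$ is bounded and positive, then Proposition~\ref{gain} and Corollary~\ref{duration} give
\[
G(\delta)-cS(\delta)\le2\sum_kq_k\Big(G_{k+2}-\frac cC\,S_{k+2}\Big)\le2\hat U(c/C).
\]
Conversely, Proposition~\ref{tests} gives $U(c)\ge\kappa(G_n-C^2cS_n)/C$ with $\kappa\ge1$ whenever $G_n>0$. This proves \eqref{value}. Since $\hat U(c)>0$ if and only if $c<I(\mu)$, we also obtain \eqref{index}.
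\end{proof}

Given $X_t=x$, the posterior is $\mu_{t,x}(\vd b)\propto e^{bx-b^2t/2}\mu(\vd b)$. The continuation region for the cost $c$ is
\[
\mathcal C(c):=\{(t,x)\in(0,\infty)\times\R:c^*(\mu_{t,x})>c\}.
\]
By standard optimal stopping theory (see \cite{PS}, and \cite[Theorem 4.6]{EV} for the passage to an infinite horizon), the time
\[
\tau_c:=\inf\{t\ge0:c^*(\mu_{t,X_t})\le c\}
\]
is optimal when it is followed by the decision with the smaller posterior loss. Let $\hat\delta$ be the explicit test that takes this decision at
\[
\hat\tau:=\inf\{t\ge0:I(\mu_{t,X_t})\le c\}.
\]
Below, $\E$ denotes expectation when the drift has law $\mu$.

\begin{corollary}\label{region}
With $C$ as in \eqref{index}, for every prior with finite $\nu$ and every $c>0$,
\[
\mathcal C(Cc)\subseteq\{(t,x)\in(0,\infty)\times\R:I(\mu_{t,x})>c\}\subseteq\mathcal C(c/C).
\]
Moreover, $\tau_{Cc}\le\hat\tau\le\tau_{c/C}$ and
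\begin{equation}\label{regret}
R(\hat\delta)-V(c)\le Cc\,\E[\tau_{c/C}-\tau_{Cc}]\le C^2V(c).
\end{equation}
\end{corollary}

\begin{proof}
The inclusions and the ordering of the stopping times follow from \eqref{index} applied to the posteriors. Let $g_t$ be the smaller of the two posterior losses at time $t$. It is a non-negative supermartingale. Using also the optimality of $\tau_{Cc}$ for the cost $Cc$, we get
\[
\E[g_{\hat\tau}]\le\E[g_{\tau_{Cc}}]\le\E[g_{\tau_c}]+Cc\,\E[\tau_c-\tau_{Cc}].
\]
Adding $c\E[\hat\tau]\le c\E[\tau_{c/C}]$ gives the first inequality in \eqref{regret}. The second holds because $(c/C)\E[\tau_{c/C}]\le V(c/C)\le V(c)$.
\end{proof}

\begin{remark}
If $\E[\tau_c]$ is slowly varying as $c\to0$, then \eqref{regret} and $V(c)\ge c\E[\tau_c]$ show that $R(\hat\delta)/V(c)\to1$. For such priors the constant in Theorem~\ref{main} does not affect the risk to first order.
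\end{remark}

\section{The minimal Bayes risk}\label{S5}

The bounds \eqref{value} say little about $V(c)$ when it is much smaller than the risk of an immediate decision. We therefore treat $V(c)$ separately, and we no longer assume \eqref{side}. Define
\begin{align*}
r(A_k^\pm)&:=\inf_{s\ge4^k}\Big\{c\mu(A_k^\pm)s+\int_{\R_\mp}e^{-(4^{-k}+b^2)s}\,\nu(\vd b)\Big\},\\
r_n^\pm&:=\nu(A_n^0\cap\R_\pm)+\inf_{s\ge4^n}\Big\{c\mu(A_n^0)s+\int_{\R_\pm\setminus A_n^0}e^{-b^2s}\,\nu(\vd b)\Big\},\\
F(c)&:=\inf_{n\in\Z}\Big\{\min(r_n^+,r_n^-)+\sum_{k\le n}\big(r(A_k^+)+r(A_k^-)\big)\Big\}.
\end{align*}
Here $r(A)$ is the price of deciding correctly on the shell $A$, and $r_n^\pm$ is the price of giving up one half of the core. Taking $s=4^k|k|$ in $r(A_k^\pm)$ and letting $n\to-\infty$ shows that
\begin{equation}\label{trivial}
F(c)\le\min\{\nu(\R_+),\nu(\R_-)\}.
\end{equation}
We may thus assume that both numbers on the right are positive, since otherwise $V(c)=F(c)=0$.

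The next lemma is a version of a theorem of Sobel \cite{So}, see also \cite{BCS}. We include a short proof.

\begin{lemma}\label{monotone}
The infimum defining $V(c)$ may be restricted to tests for which $\tau$ is bounded and $\psi$ is non-decreasing.
\end{lemma}

\begin{proof}
By truncation and rounding, it suffices to consider the problem in which stopping is allowed only at the times $0,\eta,2\eta,\dots,N\eta$. For $1\le i\le N$, put
\[
M_i(x):=\int e^{bx-b^2i\eta/2}\mu(\vd b),\qquad N_i^\pm(x):=\int_{\R_\pm}e^{bx-b^2i\eta/2}\nu(\vd b).
\]
The minimal posterior risk, multiplied by $M_i$, satisfies $V_N=N_N^+\wedge N_N^-$ and
\[
\frac{V_i}{N_i^+}(x)=\min\Big\{1,\ \frac{N_i^-}{N_i^+}(x),\ c\eta\frac{M_i}{N_i^+}(x)+\int\frac{V_{i+1}}{N_{i+1}^+}(y)\,P_i(x,\vd y)\Big\},
\]
where $P_i(x,\vd y):=N_{i+1}^+(y)\varphi_\eta(y-x)\ud y/N_i^+(x)$.

The probability kernel $P_i$ has a monotone likelihood ratio. The ratio $N_i^-/N_i^+$ is decreasing, and $M_i/N_i^+$ is non-increasing because $\ell$ is non-decreasing. By induction, $V_i/N_i^+$ is non-increasing, so the set where it is optimal to accept $H_0$ is a left half-line. In the same way, the set where it is optimal to accept $H_1$ is a right half-line. Since the path $bt+W_t$ increases with $b$, the resulting optimal test has a non-decreasing $\psi$.
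\end{proof}

\begin{theorem}\label{risk}
For every prior with finite $\nu$ and every $c>0$ we have $V(c)\asymp F(c)$, with constants depending only on $\Lambda$.
\end{theorem}

\begin{proof}
\underline{Upper bound.}
Fix $n$ and put $\theta=2^{-n}$. By symmetry we may suppose that $r_n^+\le r_n^-$. We attach a stopping rule to each shell $A=A_k^\pm$, $k\le n$, and to the core, omitting sets of zero mass. The test obeys the first rule that fires.

For a shell $A=A_k^\pm$, put $a=2^{-k}$ and let $s_A$ attain the infimum in $r(A)$. Its rule declares that the drift lies in $\R_\pm$ at the first time $s\ge32s_A$ with $\pm X_s\ge as/4$. By \eqref{last}, under a drift $b\in\R_\mp$ the rule fires with probability at most
\[
e^{-16(|b|+a/4)^2s_A}\le e^{-(a^2+b^2)s_A}.
\]
Under a drift with $\pm b\ge a/2$, it fires after an expected time of at most $32s_A+16a^{-2}\le48s_A$. The errors caused by this rule and the time spent by the drifts in $A$ thus cost at most $48r(A)$.

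For the core, let $s_0$ attain the infimum in $r_n^+$. There are two cases.

Suppose first that $\nu(A_n^+)\le\nu([0,\theta))$. The rule accepts $H_0$ at the first $s\ge32s_0$ with $X_s\le3\theta s/2$. By \eqref{last}, it fires after an expected time of at most $48s_0$ for drifts in the core, and with probability at most $e^{-b^2s_0}$ for $b\ge2\theta$. The errors on $[0,2\theta)$ cost at most $2\nu([0,\theta))$. The total is at most $48r_n^+$.

Suppose next that $\nu(A_n^+)>\nu([0,\theta))$. The rule accepts $H_0$ at the first $s\ge32s_0$ with $X_s\le3\theta s/4$. It fires after an expected time of at most $48s_0$ for $b<\theta/2$, and with probability at most $e^{-b^2s_0}$ for $b\ge\theta$. The drifts in $[\theta/2,\theta)$ are stopped by the rule of $A_n^+$. Their mass is at most $\Lambda^2\mu(A_n^+)$ by doubling, so their time costs at most $Cr(A_n^+)$.

If infinitely many shells have positive mass, we use only those with $k\ge-N$. The error estimates are unaffected. The drifts in the omitted shells are stopped by the rule of a fixed retained shell on the same side, so their cost vanishes as $N\to\infty$. Adding all contributions and minimising over $n$ gives $V(c)\le CF(c)$.

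\smallskip\noindent\underline{Lower bound.}
Let $\delta$ be a test as in Lemma~\ref{monotone}, with risk $R$. We show that $F(c)\le CR$. By \eqref{trivial} we may assume that $\tau>0$.

Put $\epsilon:=e^{-2}/8$, and let $j$ be the largest integer with $\P_0(\tau\le\vartheta_j)\le\epsilon$. By \eqref{LR} and \eqref{T1},
\begin{equation}\label{early}
\P_b(\tau\le\vartheta_k)\le1/8\quad\text{and}\quad T(b)\ge4^k/C\qquad\text{if }k\le j,\ |b|\le2^{1-k}.
\end{equation}

For $a>0$ and $|b_0|\le2a$, define the event
\[
\Omega(a,b_0):=\{|X_s-b_0s|\le as/2+5/a\text{ for all }s\le\tau\}.
\]
By \eqref{line}, its complement has $\P_{b_0}$-probability at most $2e^{-5}$. Let $s\ge a^{-2}$, and let $E\in\F_\tau$ be contained in $\Omega(a,b_0)\cap\{\tau\le s\}$. On $E$ we have $|X_\tau-b_0\tau|\le6as$, so the likelihood ratio formula gives
\begin{equation}\label{harm}
\P_b(E)\ge e^{-18(a^2+b^2)s}\,\P_{b_0}(E)\qquad\text{for all }b.
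\end{equation}

Call a shell \emph{bad} if the drifts whose error probability exceeds $1/2$ carry more than half of its $\mu$-mass. If $A_k^+$ is bad, then $\psi<1/2$ on $(-\infty,2^{-k}]$ by monotonicity. Together with doubling, this gives
\begin{equation}\label{bad}
\nu([0,2^{1-k}))\le CR.
\end{equation}
The analogous statement holds for $A_k^-$. If the indices of bad shells are unbounded below, then $F(c)\le CR$ by \eqref{bad} and \eqref{trivial}. We assume from now on that they are bounded below.

\smallskip\noindent\emph{The core.} We find $n\le j$ such that no shell with index $k\le n$ is bad and $\min(r_n^+,r_n^-)\le CR$.

If no shell with index $k\le j$ is bad, take $n=j$. By the choice of $j$, one of the two decisions, say $d=0$, satisfies $\P_0(\tau\le\vartheta_{n+1},\ d=0)\ge\epsilon/2$. By \eqref{LR},
\[
1-\psi(b)\ge C^{-1}e^{-4^{n+1}b^2}\qquad\text{for }b\ge0.
\]
By \eqref{early}, $c\mu(A_n^0)4^n\le CR$. Taking $s=4^{n+1}$ shows that $r_n^+\le CR$.

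Otherwise, let $n+1\le j$ be the smallest index of a bad shell, say $A_{n+1}^+$. Then $\nu([0,2^{-n}))\le CR$ by \eqref{bad}. The drifts with $\psi(b)\le1/2$ carry at least half of the mass of $A_n^0$, so one of them, $b_0$, satisfies $\mu(A_n^0)T(b_0)\le2S(\delta)$. Put $s:=4^n+8T(b_0)$. Then $c\mu(A_n^0)s\le CR$ by \eqref{early}. The event
\[
\{d=0,\ \tau\le s\}\cap\Omega(2^{-n},b_0)
\]
has $\P_{b_0}$-probability at least $1/4$. By \eqref{harm}, $1-\psi(b)\ge e^{-36b^2s}/4$ for $b\ge2^{-n}$. Using the time $36s$ in the definition of $r_n^+$, we again get $r_n^+\le CR$.

\smallskip\noindent\emph{The shells.} Let $A=A_k^-$, $k\le n$, have positive mass. Since $A$ is not bad, there is $b_A\in A$ with
\[
\psi(b_A)\le1/2,\qquad \mu(A)T(b_A)\le2\int_AT\ud\mu.
\]
Put $s_A:=4^k+8T(b_A)$. By \eqref{early}, $\sum_Ac\mu(A)s_A\le CR$. Define
\[
E_A:=\{d=0,\ \vartheta_k<\tau\le s_A\}\cap\Omega(2^{-k},b_A).
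\]
Then $\P_{b_A}(E_A)\ge1/2-1/8-1/8-2e^{-5}>1/5$, and \eqref{harm} yields
\begin{equation}\label{rA}
r(A)\le18c\mu(A)s_A+5\int_{\R_+}\P_b(E_A)\,\nu(\vd b).
\end{equation}

Each path belongs to at most ten of the events $E_A$. To see this, let $Y:=\max(\sqrt\tau,\sup_{s\le\tau}|X_s|)$, and suppose that the path belongs to $E_A$ with $A=A_k^-$.
\begin{itemize}
\item If $\tau\le40\cdot4^k$, then $2^k\le Y\le105\cdot2^k$. This allows at most seven values of $k$.
\item If $\tau>40\cdot4^k$, then $3/8\le2^k|X_\tau|/\tau\le21/8$. This allows at most three values of $k$.
\end{itemize}
Hence $\sum_A\P_b(E_A)\le10\,\P_b(d=0)$. Summing \eqref{rA} gives $\sum_{k\le n}r(A_k^-)\le CR$. The positive shells are treated in the same way, and so $F(c)\le CR$.
\end{proof}

\section{Normal and triangular priors}\label{S6}

We close by evaluating $I(\mu)$ in two cases. The first gives a single formula that covers the classical regimes for a normal prior. The second shows that the entropy term cannot be dispensed with.

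\begin{example}[The normal distribution]
Let $\ell(b)=b^p$ with $p\ge0$. Let $\mu$ be normal with standard deviation $\gamma$ and mean $\pm\gamma z$, where $z>0$. Then, with constants depending only on $p$,
\begin{equation}\label{normal}
c^*(\mu)\asymp\gamma^{2+p}\,z^{-1}(1+z)^{2-p}\,e^{-z^2/2}.
\end{equation}
By Brownian scaling and reflection it suffices to consider $\mu=N(-z,1)$. Fix a large number $z_0=z_0(p)$.

For $z\le z_0$ we have $\nu(\R_-)-\nu(\R_+)\asymp z$ and
\[
\int\sgn(b)\Phi(2^nb)\,\nu(\vd b)=\int\big(\Phi(2^n|b|)-\tfrac12\big)\,\nu(\vd b)-\frac{\nu(\R_-)-\nu(\R_+)}2.
\]
For $n\le0$, the integral on the right is of order $2^n$, while $S_n\asymp4^n$ and $u_n\le C4^n$. For $n\ge0$ we have $G_n/S_n\le C$, and $u_0/S_0\asymp1$. Optimising over $n$ gives $I(\mu)\asymp1/z$.

For $z\ge z_0$ we have $\nu(\R_+)\asymp z^{-1-p}e^{-z^2/2}$. When $2^n\asymp z$, we find that $u_n\asymp\nu(\R_+)$ and $S_n\asymp z^{-2}$. For all $n$ with $2^n\ge1/z$ we have $G_n\le2\nu(\R_+)$ and $S_n\ge z^{-2}/C$. For smaller $n$ we have $\Delta_n=0$, $u_n\le C4^n\nu(\R_+)$ and $S_n\ge4^n/C$. Thus $I(\mu)\asymp z^2\nu(\R_+)$, which proves \eqref{normal}.

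The posterior at time $t$ is normal with variance $(t+\gamma^{-2})^{-1}$, so \eqref{normal} applies at all times. For the $0$-$1$ loss, let $b_1(t)$ be the lower boundary of \cite{EV} for the posterior probability of $H_1$, and put $\rho:=c(t+\gamma^{-2})$. Uniformly in $t$, $c$ and the parameters of the prior,
\[
b_1(t)\asymp\frac{\rho}{\log(1/\rho)}\quad\text{if }\rho\le\tfrac12,\qquad
\frac12-b_1(t)\asymp\frac1\rho\quad\text{if }\rho\ge\tfrac12.
\]
These are the orders given by the small-time and large-time expansions in \cite{Ba} and \cite{La}.
\end{example}

\begin{example}[The triangular distribution]
Take the $0$-$1$ loss, and let $\mu$ have a density proportional to $2^{-N}-b$ on $[-1,2^{-N}]$, where $N$ is a large integer. Then $\pi:=\mu(\R_+)\asymp4^{-N}$, and $w_k\asymp1$ for $1\le k\le N$.

For $n\le N$ we have $u_n=0$ and $\int_{\R_-}\Phi(2^nb)\,\mu(\vd b)\ge\min(1,4^{-n})/C$. Hence $G_n=0$ unless $n\ge N-C$. For $n\ge N-C$ we have $G_n\le2\pi$ and $S_n\ge h_n\ge(N\log N)/C$. Both bounds are of the right order at $n=N+1$. By Theorem~\ref{main},
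\[
c^*(\mu)\asymp\frac{\pi}{\log(1/\pi)\,\log\log(1/\pi)}.
\]
Without the entropy term, formula \eqref{intro} would give $\pi/\log(1/\pi)$. The iterated logarithm is thus a feature of the Bayes test itself, even for a bounded log-concave density.
\end{example}

\end{document}
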